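# PANEL COINTEGRATION WITH GLOBAL AND INCIDENTAL TRENDS: MINIMAX RATES WHEN THE ROOTS ARE ONLY NEAR UNITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the slope of a panel cointegrating regression can be estimated when the model has global stochastic trends and unit-specific linear trends, and the roots of an endogenous scalar regressor are known only to lie within $O(1/T)$ of one. Accuracy is measured by the shortest uniformly valid confidence interval of fixed length. The $\sqrt nT$ rate of Bai, Kao and Ng (2009) is then out of reach. No estimator converges faster than $n^{1/4}T$ if the roots are at most one, or faster than $n^{1/10}T$ if they may lie on either side of one. These bounds hold in finite samples, even with Gaussian errors and observed global trends. We attain both rates when $n\le T$, allowing for heterogeneous roots, serial correlation and unobserved global trends. For this we assume that the trends are strong and known in number, and that the errors are independent across units and of the trends. If two or more global trends are instead unrestricted parameters, the minimax rate with roots on either side of one is $T$.

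*JEL Classification*: C13; C23; C33

## 1 Introduction

This paper asks how much is gained by pooling cointegrating regressions across $n$ units, each observed for $T$ periods. Bai, Kao and Ng (2009), hereafter BKN, give an encouraging answer. Their continuously updated (Cup) estimators, once corrected for bias, converge at rate $\sqrt nT$ despite endogeneity and unobserved global stochastic trends. In their Section 4 they extend the method to incidental linear trends, and argue that one need not know which regressors are I(1) and which are I(0). A natural next step would be to cover regressors whose roots are close to one without being equal to one. We show that with incidental trends no estimator can take this step and keep the rate, and we find the rates that replace it.

The results for a scalar regressor with roots $e^{c_i/T}$, where the $c_i$ are bounded, are as follows.

| Knowledge of the roots | Global trends | Minimax rate |
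|---|---|---|
| $c_i=0$ | stochastic | $n^{1/2}T$ |
| $c_i\le0$ | stochastic | $n^{1/4}T$ |
| $c_i$ of either sign | stochastic | $n^{1/10}T$ |
| $c_i$ of either sign | at least two, treated as parameters | $T$ |

The lower bounds do not restrict the relative size of $n$ and $T$. The matching upper bounds hold when $n\le T$, which covers the range $n/T\to0$ used by BKN. They require a known number of strong trends, and short-memory errors that are independent across units and of the trends. In the first row, halving the worst-case error takes four times as many units. In the third it takes about a thousand times as many.

The source of the difficulty is easy to describe. Under endogeneity, a change in a common root can be offset by a change in the slope, leaving the distribution of $y$ given $x$ unchanged. The slope can then be learned no faster than the root can be learned from $x$. Once each unit has its own drift, the distribution of $x$ responds to $c$ only at order $c^2$. We show that it responds to the *sign* of $c$ only at order $c^5$. Equating these orders to $n^{-1/2}$ gives the exponents $1/4$ and $1/10$.

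That cointegration methods are fragile near a unit root was shown for a single time series by Elliott (1998). There the size of tests is distorted, but the rate $T$ is unaffected. Kauppi (2001) develops limit theory for panel regressions with near-integrated regressors. Hjalmarsson (2010), Westerlund, Karabiyik and Narayan (2017) and Liao, Mei and Shi (2024) propose estimators for panel predictive regressions. The last of these comes close to $\sqrt nT$ with a common unknown root, but excludes drifts and common factors. Peng, Su, Westerlund and Yang (2021) allow general trends under exogeneity. Ng and Gospodinov (2026) obtain $\sqrt nT$ with persistent regressors when no fixed effects are omitted. These papers analyze particular estimators, and we know of no earlier minimax rates for the present problem.

The closest lower bounds concern the root itself. Moon, Perron and Phillips (2007) show that incidental trends reduce the resolution of Gaussian panel unit root tests to $n^{-1/4}T^{-1}$. Moon and Phillips (2004) obtain an $n^{1/6}$ rate at $c=0$ for a GMM estimator of a nonpositive $c$. Our $n^{1/4}T$ lower bound carries the first of these findings over to the slope. This is not automatic, since observed stationary covariates can improve the order of local power (Juodis and Westerlund, 2019). To our knowledge, the exponent $1/10$, the last row of the table, and the matching estimators are new.

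Section 2 sets out the model. Section 3 gives the lower bounds, and Section 4 constructs estimators that attain them. Section 5 treats models without fitted trends and discusses the scope of the results. Section 6 concludes. All proofs are in the appendix.

## 2 The Model

For $i=1,\dots,n$ and $t=1,\dots,T$, we observe the scalars

$$y_{it}=\alpha_i+\rho_it+\beta x_{it}+\lambda_i'F_t+u_{it},\tag{1}$$

$$x_{it}=\mu_{0i}+\mu_it+\tau_i'F_t+\xi_{it},\qquad \xi_{it}=e^{c_i/T}\xi_{i,t-1}+\zeta_{it}.\tag{2}$$

The vector $F_t$ contains $r\ge1$ unobserved global trends, where $r$ is fixed and known. The parameters $\beta,\alpha_i,\rho_i,\mu_{0i},\mu_i$ are unrestricted. When every $c_i$ is zero, this is the incidental trends model of BKN, with the factor structure for the regressor that they use in their Section 2.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_k(\cdot)$ for the $k$th largest singular value. Primes denote transposes and dots denote derivatives. Fix a constant $M\ge10$.

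**Assumption 1 (Loadings).** The loadings are nonrandom, $n^{-1}\sum_i\lambda_i\lambda_i'\ge M^{-1}I_r$, and $n^{-1}\sum_i\|\tau_i\|^2\le M$.

**Assumption 2 (Errors).**

(a) $(u_{it},\zeta_{it})'=\sum_{j\ge0}\Pi_{ij}v_{i,t-j}$ with $\sum_j(1+j)\|\Pi_{ij}\|\le M$. The $v_{it}\in\mathbb R^2$ are independent over $i$ and $t$, with mean zero, identity covariance and $E\|v_{it}\|^4\le M$.

(b) The long-run covariance matrix satisfies
$$\Omega_i=\begin{pmatrix}\Omega_{ui}&\Omega_{u\zeta i}\\ \Omega_{u\zeta i}&\Omega_{\zeta i}\end{pmatrix}=\Big(\sum_j\Pi_{ij}\Big)\Big(\sum_j\Pi_{ij}\Big)'\ge M^{-1}I_2.$$

(c) The $\xi_{i0}$ are independent of one another and of all $v_{jt}$, with $E\xi_{i0}=0$ and $E\xi_{i0}^4\le MT^2$.

**Assumption 3 (Global trends).** $\{F_t\}$ is independent of $\{v_{it},\xi_{i0}\}$, and $T^{-1/2}F_{[T\cdot]}$ converges weakly to a Brownian motion $B_\eta$ with covariance matrix $\Omega_\eta>0$.

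Assumption 2 allows endogeneity and serial correlation to differ across units. The sign of $\Omega_{u\zeta i}$ may also vary with $i$.

Fix a law for $\{F_t\}$ satisfying Assumption 3. Let $\mathcal P_0$, $\mathcal P_-$ and $\mathcal P_\pm$ be the classes of data generating processes that satisfy Assumptions 1–3 and have, for all $i$,
$$c_i=0,\qquad -M\le c_i\le0,\qquad |c_i|\le M,$$
respectively. The class $\mathcal P_\pm^{\rm fix}$ is defined like $\mathcal P_\pm$, except that $F=(F_1,\dots,F_T)'$ is any nonrandom matrix with $T^{-2}F'F=I_r$. This is the set over which the Cup objective function is minimized.

For $0<\delta\le1/4$, the minimax error over a class $\mathcal P$ is
$$R_\delta(\mathcal P)=\inf\Big\{d>0:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P(|\hat\beta-\beta|>d)\le\delta\Big\}.$$
It is the smallest half-length of a fixed-length interval with coverage $1-\delta$ throughout $\mathcal P$. The limit $(n,T)\to\infty$ is joint, and all $O$, $O_p$ and $o_p$ statements are uniform over the class under discussion.

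## 3 Lower Bounds

### 3.1 Bounds when $F$ is observed

The bounds for unknown roots come from one family of examples. For a scalar $a$ and a path $D_{it}$ with $D_{i0}=0$, let
$$x_{it}=D_{it}+\xi_{it},\qquad \xi_{it}=e^a\xi_{i,t-1}+\zeta_{it},\qquad \xi_{i0}=0,\qquad \zeta_{it}\sim N(0,e^a),\tag{3}$$
$$y_{it}=\Delta x_{it}+\lambda_i^{0\prime}F_t+\varepsilon_{it},\qquad \varepsilon_{it}\sim N(0,1).\tag{4}$$
All shocks are independent, and $n^{-1}\sum_i\lambda_i^0\lambda_i^{0\prime}=I_r$. Equation (4) can be rearranged as
$$y_{it}=\beta(a)x_{it}+(e^{-a}D_{it}-D_{i,t-1})+\lambda_i^{0\prime}F_t+u_{it},\tag{5}$$
where
$$\beta(a)=1-e^{-a},\qquad u_{it}=e^{-a}\zeta_{it}+\varepsilon_{it}.$$
If $D_{it}=\mu_it$, the term in parentheses is linear in $t$, so (5) is an instance of (1). Its slope depends on $a$, although the conditional law (4) does not. The correlation between $u_{it}$ and $\zeta_{it}$ is close to $1/\sqrt2$ for small $a$.

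**Theorem 1.** *For all $n\ge r$, $T\ge2$ and $0<\delta\le1/4$:*

*(a) $R_\delta(\mathcal P_0)\ge\frac12n^{-1/2}T^{-1}$.*

*(b) $R_\delta(\mathcal P_-)\ge\frac12n^{-1/4}T^{-1}$.*

*(c) $R_\delta(\mathcal P_\pm)\ge n^{-1/10}T^{-1}$.*

*(d) Under (3)–(4) with $a=0$ and $D_{it}=0$, any confidence interval with coverage $1-\delta$ throughout $\mathcal P_-$ has length at least $n^{-1/4}T^{-1}$ with probability at least $4/5-2\delta$.*

*These statements remain true if $F$ and the loadings are observed, the root is common to all units, and the errors are Gaussian and i.i.d. over $i$ and $t$.*

Part (a) is a standard benchmark. Part (d) shows that the loss cannot be avoided by adapting to the data. An interval that guards against near unit roots must be long even when the regressors are driftless random walks.

Part (c) rests on an exact identity. Let $\Sigma_a$ be the covariance matrix of $(\xi_{i1},\dots,\xi_{iT})'$ in (3). For $a>0$,
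$$\Sigma_a=\Sigma_{-a}+ff',\qquad f_t=\Big(\frac2{\sinh a}\Big)^{1/2}\sinh(at).\tag{6}$$
Thus a slightly explosive series has the same law as a slightly mean-reverting series plus a random multiple of one smooth curve. This is a discrete counterpart of the known fact that Ornstein–Uhlenbeck processes with opposite drift coefficients have the same bridges; see Benjamini and Lee (1997) on diffusions that share their bridges.

For $a=c/T$, the curve is a straight line up to a relative error of order $c^2$, and the incidental trend absorbs the line. A covariance difference of order $c$ is thereby reduced to one of order $c\cdot(c^2)^2=c^5$. The example uses $c=\pm n^{-1/10}$, so over the whole sample a shock grows or decays by a factor that tends to one.

### 3.2 Global trends as parameters

If the global trends may take any shape, they can absorb the whole of the curve $f$.

**Theorem 2.** *Let $r\ge2$ and $0<\delta\le1/4$. For all sufficiently large $n$ and $T$,*
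$$R_\delta(\mathcal P_\pm^{\rm fix})\ge T^{-1}.$$

No relation between $n$ and $T$ is imposed. In the worst case, an arbitrarily wide panel gives the same rate as one cointegrating regression. A guarantee of any gain from pooling therefore needs a restriction on the trends beyond the Cup normalization. The next section shows that Assumption 3 is enough.

## 4 Estimation

We first reduce each series to a fixed number of weighted averages and form two moment conditions from them. These are used in Section 4.2 for roots on either side of one, and in Section 4.3 for roots that are at most one.

### 4.1 Two moment conditions

Fix an infinitely differentiable $\varphi\ge0$ with compact support in $(0,1)$ and $\int\ddot\varphi^2=1$. For an interval $I=(s,s+l]$, let $\varphi_I(p)=l^{3/2}\varphi((p-s)/l)$. The *contrast* of a series $z_t$ on $I$ is
$$z(I)=T^{-1/2}\sum_tw_{It}z_t,\qquad w_{It}=T^2\Big[\varphi_I\Big(\frac{t+1}T\Big)-2\varphi_I\Big(\frac tT\Big)+\varphi_I\Big(\frac{t-1}T\Big)\Big].$$
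When $Tl$ is large, the contrast uses only dates with $t/T\in I$ and removes linear trends exactly.

Let $K$ be a fixed integer and $\ell=1/(2K)$. We use three families of $K$ intervals:

1. the intervals of length $\ell$ that partition $(0,1/2]$;
2. the intervals of length $\ell$ that partition $(1/2,1]$;
3. the left halves of the intervals in family 2.

Let $Y_j$ and $X_j$ be the $K\times n$ matrices of contrasts of $y$ and $x$ on family $j$. Put $H_j(b)=Y_j-bX_j$, with columns $H_{ji}(b)$. A preliminary estimator is
$$\tilde\beta=\arg\min_b\ s_{r+1}(H_1(b)).$$
Here and below, ties are broken measurably, and an estimator is set to zero if its definition fails.

**Proposition 1.** *If $K$ is large enough, given $M$ and $r$, then $T(\tilde\beta-\beta)=O_p(1)$ over both $\mathcal P_\pm$ and $\mathcal P_\pm^{\rm fix}$ as $(n,T)\to\infty$.*

Let $\hat M_j$ project onto the orthogonal complement of the first $r$ left singular vectors of $H_j(\tilde\beta)$. For a set $S$ of units, define
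$$V_S(b)=\frac1n\sum_{i\in S}\Big(\|\hat M_2H_{2i}(b)\|^2-\|\hat M_3H_{3i}(b)\|^2\Big),\qquad W(b)=\frac1{nT}\hat M_2H_2(b)X_1'\hat M_1.$$
We write $V$ for $V_S$ when $S$ contains all units.

At the true slope the idiosyncratic residual is I(0), so its long and short contrasts have asymptotically the same variance. The function $V$ checks this. The idea of locating a cointegrating coefficient through the stationarity of residuals is due to Wright (2000), and Müller and Watson (2013) apply it to a fixed number of low-frequency averages. Chudik, Pesaran and Smith (2025) use subsample averages in panels.

The function $W$ uses early regressors as instruments for late residuals, as in Anderson and Hsiao (1981). Combining such instruments with quadratic moments goes back to Ahn and Schmidt (1995).

Let $h=T(b-\beta)$ and $m_4=n^{-1}\sum_ic_i^4$.

**Proposition 2.** *Let $K$ be large enough, given $M$ and $r$, and let $(n,T)\to\infty$ with $n\le T^2$. There is a constant $\gamma>0$ such that the following hold over $\mathcal P_\pm$.*

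*(a) If $S$ contains all units, then $V_S(b)=V_2h^2+V_1h+V_0$, where*
$$V_0=O_p(n^{-1/2}),\qquad V_1=\frac1n\sum_{i\in S}\Omega_{u\zeta i}\,c_i\,q_i+O_p(n^{-1/2}).$$
*With probability tending to one, $V_2\ge\gamma$ and the weights satisfy $\gamma\le q_i\le1/\gamma$ for all $i$.*

*(b) If $n\le T$, part (a) also holds for any set $S$ of at least $n/2$ units chosen from the data with $t\le T/2$.*

*(c) $W(b)=W_0-hW_1$ with $W_0=O_p(n^{-1/2})$. On an event of probability at least $1-2^{r+1}(1-2^{-r})^K-o(1)$,*
$$\|W_1\|\ge\gamma m_4-O_p(n^{-1/2}).$$

### 4.2 Roots on either side of unity

Apart from sampling error, $V$ vanishes at $h=0$ and at $h=-V_1/V_2$. The second solution corresponds to reversing the sign of $c$. It is far from the truth only when $m_4$ is large, and in that case $W$ has the power to reject it. This suggests
$$\hat\beta_\pm=\arg\min_b\ \{|V(b)|+\|W(b)\|\}.$$
For exact unit roots we use $\hat\beta_0=\arg\min_bV(b)$.

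**Theorem 3.** *Let $\delta>0$, let $K$ be large enough given $(\delta,M,r)$, and let $(n,T)\to\infty$ with $n\le T^2$.*

*(a) There is a constant $C$ such that, for all large $n$ and $T$ and every $P\in\mathcal P_\pm$, with probability at least $1-\delta$,*
$$T|\hat\beta_\pm-\beta|\le C\min\Big\{m_4^{1/4}+n^{-1/4},\ \frac{n^{-1/2}}{m_4}\Big\}\le2Cn^{-1/10}.$$

*(b) Over $\mathcal P_0$, $\sqrt nT(\hat\beta_0-\beta)=O_p(1)$.*

The bound in (a) is largest when the $c_i$ are of order $n^{-1/10}$, which is where the example in Theorem 1(c) places them. The same estimator converges at least as fast as $n^{1/4}T$ at exact unit roots, and at rate $\sqrt nT$ when $m_4$ is bounded away from zero.

### 4.3 Roots that are at most one

Suppose that all $c_i\le0$. In a group of units with $\Omega_{u\zeta i}\ge0$, the leading term of $V_1$ is nonpositive, so the smaller solution of $V_S(b)=0$ is the correct one. In a group with the opposite sign, the larger one is correct. We use the first half of the sample to find such a group.

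Let family 4 consist of $J=\lceil\sqrt n\rceil$ equal intervals that partition $(0,1/2]$. Define $H_4(b)$ as before, and let $Z$ be the $J\times n$ matrix of contrasts of $\Delta x_{it}$. Subtract from $H_4(\tilde\beta)$ and $Z$ their best rank-$r$ approximations, and call the columns of the results $\hat u_i$ and $\hat z_i$. Set
$$\hat\Omega_{u\zeta i}=J^{-1}\hat u_i'\hat z_i.$$
Let $\hat s=1$ if at least half of these estimates are nonnegative, and $\hat s=-1$ otherwise. Let $\hat S=\{i:\hat s\hat\Omega_{u\zeta i}\ge0\}$.

The estimator $\hat\beta_-$ is the smaller solution of $V_{\hat S}(b)=0$ if $\hat s=1$, and the larger if $\hat s=-1$. If there is no real solution, it is the minimizer of $V_{\hat S}$.

**Theorem 4.** *Let $K$ be large enough, given $M$ and $r$, and let $(n,T)\to\infty$ with $n\le T$. Over $\mathcal P_-$,*
$$n^{1/4}T(\hat\beta_--\beta)=O_p(1).$$

Theorems 1–4 and Proposition 1 together give the table in the introduction.

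**Corollary 1.** *Fix $0<\delta\le1/4$. As $(n,T)\to\infty$ with $n\le T$,*
$$R_\delta(\mathcal P_0)\asymp\frac1{n^{1/2}T},\qquad R_\delta(\mathcal P_-)\asymp\frac1{n^{1/4}T},\qquad R_\delta(\mathcal P_\pm)\asymp\frac1{n^{1/10}T}.$$
*The first and third relations need only $n\le T^2$. If $r\ge2$, then $R_\delta(\mathcal P_\pm^{\rm fix})\asymp T^{-1}$ with no restriction on $n/T$.*

## 5 Further issues

### 5.1 Models without fitted trends

One might hope to escape these bounds by leaving the linear trends out of the model. The $n^{1/4}T$ bound survives if the autoregression for the regressor has a free intercept.

**Proposition 3.** *Consider the class of models*
$$y_{it}=\alpha_i+\beta x_{it}+\lambda_i'F_t+u_{it},\qquad x_{it}=\mu_i+e^{c/T}x_{i,t-1}+\zeta_{it},\qquad x_{i0}=0,$$
*with $-1\le c\le0$, unrestricted $(\beta,\alpha_i,\mu_i)$, and Assumptions 1–3. There is an absolute constant $k>0$ such that $R_\delta\ge kn^{-1/4}T^{-1}$ over this class for all $n\ge r$, $T\ge2$ and $0<\delta\le1/4$.*

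The intercepts in the proof are only of order $T^{-1/2}$. Faster uniform rates therefore require restrictions that link intercepts and initial values, such as those in Liao, Mei and Shi (2024).

### 5.2 Scope of the results

The lower bounds carry over to any larger model, such as one with errors that are correlated across units or with the innovations of $F_t$. The upper bounds are proved only under Assumptions 1–3 and for one regressor.

The estimators serve to show that the exponents are sharp. We do not derive their limiting distributions or optimize constants, and the $K$ required by the proofs may be large.

## 6 Conclusion

With incidental trends, the $\sqrt n$ gain from pooling cointegrating regressions depends on knowing that the roots equal one. In the model studied here, with $n\le T$, the best uniform gain is $n^{1/4}$ if the roots are known only to be near one and not above it, and $n^{1/10}$ if they may also exceed one. In the latter case there is no gain in rate when two or more global trends are free parameters. These limits apply to every estimator, so no refinement of the bias correction can remove them.

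## Appendix

We begin with the lower bounds, for which we use two standard facts.

First, take two priors on $\mathcal P$ under which the slope equals $\beta^{(0)}$ and $\beta^{(1)}$. If the implied laws of the data are at total variation distance less than $1/2$, then
$$R_\delta(\mathcal P)\ge|\beta^{(0)}-\beta^{(1)}|/2\qquad(\delta\le1/4).\tag{7}$$
Otherwise two disjoint events would have probability at least $3/4$ under the respective laws. By Pinsker's inequality, the distance is at most $({\rm KL}/2)^{1/2}$, where KL is the Kullback–Leibler divergence.

Second, let $1+\nu_k$ be the eigenvalues of $S_2^{-1}S_1$. Then
$${\rm KL}\big(N(0,S_1)\,\|\,N(0,S_2)\big)=\frac12\sum_k\{\nu_k-\log(1+\nu_k)\}\le\frac14\Big(\sum_k\nu_k\Big)^2,\tag{8}$$
where the inequality holds if $S_1\ge S_2$.

Write $\mathbf t=(1,\dots,T)'$ and $k_a=2\cosh a-2$. For $|a|\le1$ we have $k_a\le1.1a^2$.

**Lemma A.1.** *Identity (6) holds. Moreover, for $z\in\mathbb R^T$ and $z_0=0$,*
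$$z'\Sigma_a^{-1}z=\sum_{t=1}^T(\Delta z_t)^2+k_a\sum_{t<T}z_t^2+(e^{-a}-1)z_T^2.\tag{9}$$

*Proof.* For $s\le t$ and $a\ne0$,
$$(\Sigma_a)_{st}=e^ae^{a(t-s)}\frac{e^{2as}-1}{e^{2a}-1}=e^{at}\frac{\sinh(as)}{\sinh a}.$$
Subtracting the same expression at $-a$ gives (6). Expanding $z'\Sigma_a^{-1}z=e^{-a}\sum_t(z_t-e^az_{t-1})^2$ gives (9). ∎

**Proof of Theorem 1.** For (a), let $u_{it}$ and $\zeta_{it}$ be independent standard normal, let $x_{it}=\sum_{s\le t}\zeta_{is}$, and take $\lambda_i=\lambda_i^0$. Slopes that differ by $d=n^{-1/2}T^{-1}$ give ${\rm KL}=nd^2T(T+1)/4\le3/8$. The distance is at most $(3/16)^{1/2}<1/2$, so (7) applies.

For the other parts use (3)–(4) with $D_{it}=\mu_it$, drawing the $\mu_i$ independently of each other and of everything else. Let $a=c/T$ with $0<c\le1$, and consider the roots $1$ and $e^{\pm a}$. The error covariance matrix has determinant at least $e^{-1/2}$ and trace at most $3.3$. Hence Assumptions 1–3 hold for every value of the drifts. The conditional law of $(y,F)$ given $x$ is the same in all cases, so it suffices to compare the laws of $x$.

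Consider (b) and (d). Let $\Sigma^*$ be the matrix whose inverse has quadratic form $\sum_t(\Delta z_t)^2+(e^a-1)z_T^2$. The last column of $\Sigma_0$ is $\mathbf t$, so the Sherman–Morrison formula gives
$$\Sigma_0=\Sigma^*+\omega\mathbf t\mathbf t',\qquad\omega=\frac{e^a-1}{1+T(e^a-1)}.$$
The first hypothesis has root one and $\mu_i=0$. The second has root $e^{-a}$ and $\mu_i\sim N(0,\omega)$. The two laws of $x_i$ arise by adding the same independent noise to $N(0,\Sigma^*)$ and $N(0,\Sigma_{-a})$, which cannot increase KL.

By (9), $\Sigma_{-a}\le\Sigma^*\le\Sigma_0$, and
$${\rm tr}(\Sigma_{-a}^{-1}\Sigma^*-I)=k_a\sum_{t<T}\Sigma^*_{tt}\le k_aT^2/2\le0.55c^2.$$
By (8), the divergence for the panel is at most $0.076\,nc^4$. At $c=n^{-1/4}$ the distance is at most $1/5$. Since $\beta(0)-\beta(-a)=e^a-1\ge c/T$, part (b) follows from (7). Under the first hypothesis, an interval as in (d) covers $\beta(0)$ with probability at least $1-\delta$ and covers $\beta(-a)$ with probability at least $4/5-\delta$. This proves (d).

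For (c), take the roots $e^a$ and $e^{-a}$. In both cases let $\mu_i\sim N(0,\omega)$, now with $\omega=4/(c^4T)$. By (6), the covariance matrices of $x_i$ are $S+ff'$ and $S$, where $S=\Sigma_{-a}+\omega\mathbf t\mathbf t'$. By (8), the divergence per unit is at most $(f'S^{-1}f)^2/4$.

Write $f=\tilde f+(f_T/T)\mathbf t$, so that $\tilde f_0=\tilde f_T=0$. Splitting the supremum in $f'S^{-1}f=\sup_z(2z'f-z'Sz)$ into two parts gives
$$f'S^{-1}f\le\tilde f'\Sigma_{-a}^{-1}\tilde f+\frac{f_T^2}{T^2\omega}.$$
Since $f_T^2\le(2/a)\sinh^2c\le2.8cT$, the second term is at most $0.7c^5$.

The increments $\Delta f_t$ lie in an interval of length at most $\sqrt{2a}(\cosh c-1)\le0.55c^2\sqrt{2a}$, and the $\Delta\tilde f_t$ are their deviations from their mean. A variance is at most a quarter of the squared range, so $\sum_t(\Delta\tilde f_t)^2\le0.16c^5$. Using (9) and $\tilde f_t^2\le t\sum_s(\Delta\tilde f_s)^2$, we get
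$$\tilde f'\Sigma_{-a}^{-1}\tilde f\le(1+k_aT^2/2)\,0.16c^5\le0.25c^5.$$
Thus $f'S^{-1}f\le c^5$, and the divergence for the panel is at most $nc^{10}/4$. At $c=n^{-1/10}$ the distance is at most $8^{-1/2}<1/2$. Finally, $\beta(a)-\beta(-a)=2\sinh a\ge2c/T$, and (7) gives (c). ∎

**Proof of Theorem 2.** Let $a=1/T$. Choose $F$ with $T^{-2}F'F=I_r$ whose column space contains $f$ and $(e^{at})_{t\le T}$. In (3)–(4), let the first hypothesis have root $e^a$ and $D_{it}=0$. Let the second have root $e^{-a}$ and $D_{it}=\chi_if_t$, with independent $\chi_i\sim N(0,1)$. By (6), the two laws of the data are identical.

It remains to place the second hypothesis in $\mathcal P_\pm^{\rm fix}$. We have $D_{it}=\tau_i'F_t$ with
$$\|\tau_i\|^2=\chi_i^2T^{-2}\|f\|^2\le2.8\chi_i^2.$$
The term in parentheses in (5) is
$$\chi_i(e^af_t-f_{t-1})=\chi_i(2\sinh a)^{1/2}e^{at}.$$
It equals $\chi_i\pi'F_t$ for a vector $\pi$ with $\|\pi\|=O(1/T)$, so the loadings are $\lambda_i=\lambda_i^0+\chi_i\pi$. For large $T$, Assumption 1 holds on the event $n^{-1}\sum_i\chi_i^2\le2$. Conditioning the prior on this event changes the law of the data by $o(1)$ in total variation. Now (7) gives $R_\delta\ge\sinh(1/T)\ge1/T$. ∎

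We turn to the upper bounds. For family $j$, let $U_j$ and $\Xi_j$ be the matrices of contrasts of $u_{it}$ and $\xi_{it}/T$, with columns $U_{ji}$ and $\Xi_{ji}$. Let $\Phi_j$ have rows $F(I)'/T$. Let $\Lambda$ and $\Gamma$ have rows $\lambda_i'$ and $\tau_i'$. Then
$$X_j/T=\Phi_j\Gamma'+\Xi_j,\qquad H_j(b)=\Phi_j(T\Lambda-h\Gamma)'+U_j-h\Xi_j.\tag{10}$$

For $|c|\le M$, define
$$g_I(s)=\int_s^1\ddot\varphi_I(p)e^{c(p-s)}dp=-\dot\varphi_I(s)+c\varphi_I(s)+c^2\int_s^1\varphi_I(p)e^{c(p-s)}dp,\tag{11}$$
where the second form follows by integrating by parts twice. For $j\le3$, stack the $\ddot\varphi_I$ and the $g_I$ over family $j$ into $K$-vectors $\psi_j$ and $g_j$. Then $\int\psi_j\psi_j'=I_K$, $\psi_j=-\dot g_j-cg_j$, and $g_j(1)=0$.

The symbol $C_*$ denotes constants that depend only on $M$ and $\varphi$. Other constants may also depend on $K$, $r$ and the law of $F$.

**Lemma A.2.** *For $j,k\le3$, the vectors $U_{ji}$ and $\Xi_{ji}$ have mean zero and bounded fourth moments, and those of different units are independent. With $g_j$ evaluated at $c=c_i$ and $\sigma_i^2=E\xi_{i0}^2/T$,*
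$$EU_{ji}U_{ji}'=\Omega_{ui}I_K+O(T^{-1}),\qquad EU_{ji}\Xi_{ki}'=\Omega_{u\zeta i}\int\psi_jg_k'+O(T^{-1}),$$
$$E\Xi_{ji}\Xi_{ki}'=\Omega_{\zeta i}\int g_jg_k'+\sigma_i^2g_j(0)g_k(0)'+O(T^{-1}).$$
*Averages of these products over all units differ from their expectations by $O_p(n^{-1/2})$.*

*Proof.* We have $w_{It}=\ddot\varphi_I(t/T)+O(T^{-1})$ and
$$\frac{\xi_i(I)}T=T^{-1/2}\Big(g_{I0}^T\xi_{i0}+\sum_{s=1}^Tg_{Is}^T\zeta_{is}\Big),\qquad g_{Is}^T=\frac1T\sum_{t\ge s}w_{It}e^{c_i(t-s)/T}=g_I(s/T)+O(T^{-1}).\tag{12}$$
Let $\gamma_i(m)$ be any autocovariance or cross-covariance sequence of $(u_{it},\zeta_{it})$. Assumption 2 gives $\sum_m(1+|m|)|\gamma_i(m)|\le M^2$. For bounded Lipschitz functions $A$ and $B$ on $[0,1]$,
$$\frac1T\sum_{1\le t,\,t+m\le T}A\Big(\frac tT\Big)B\Big(\frac{t+m}T\Big)=\int AB+O\Big(\frac{1+|m|}T\Big).$$
Summing against $\gamma_i(m)$ proves the three formulas.

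Each contrast is a linear form in the independent variables $v_{it}$ and $T^{-1/2}\xi_{i0}$, with a bounded sum of squared coefficients. Its fourth moment is therefore bounded. The last claim follows from Chebyshev's inequality. ∎

Let $\kappa=\int\dot\varphi^2$ and $q_*=(K-r)\kappa\ell^2/2$. If $K\ge2r$, then $q_*\ge\kappa\ell/8$. Any term $C_*\ell^4$ is thus an arbitrarily small multiple of $q_*$ when $K$ is large.

**Lemma A.3.** *For $K$ large enough, given $M$ and $r$, the following hold for all $|c|\le M$.*

*(a) The eigenvalues of $\int g_jg_j'$ lie between $0.9\kappa l_j^2$ and $1.1\kappa l_j^2$, where $l_1=l_2=\ell$ and $l_3=\ell/2$. For $j=2,3$ and $s\le1/2$, $\|g_j(s)\|\le C_*c^2\ell^2$.*

*(b) Let $M_2$ and $M_3$ be any orthogonal projections of rank $K-r$, and put*
$$q=\int\big(\|M_2g_2\|^2-\|M_3g_3\|^2\big),\qquad d=\|M_2g_2(0)\|^2-\|M_3g_3(0)\|^2.$$
*Then $q_*\le q\le3q_*$ and $|d|\le C_*c^4\ell^4$. For some $\tilde q\in[q_*,7q_*]$,*
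$$-2\int(\psi_2'M_2g_2-\psi_3'M_3g_3)=c\tilde q.$$

*(c) $\int\psi_2g_1'=0$, and the entries of $g_1(0)$ and $g_2(0)$ are nonnegative. Every entry of $\int g_2g_1'$ is at least $\gamma_Kc^4$, for a constant $\gamma_K>0$.*

*Proof.* (a) For a unit vector $z$, let $\varphi_z=\sum_Iz_I\varphi_I$, summing over family $j$. The supports are disjoint, so $\|\dot\varphi_z\|_{L^2}=\kappa^{1/2}l_j$ and $\|\varphi_z\|_{L^2}=l_j^2\|\varphi\|_{L^2}$. By (11),
$$\|z'g_j+\dot\varphi_z\|_{L^2}\le C_*l_j^2,$$
which gives the eigenvalue bounds. For $j=2,3$ and $s\le1/2$, only the last term of (11) is present. Hence $|z'g_j(s)|\le c^2e^M\|\varphi_z\|_{L^2}$.

(b) By (a), $q/\{(K-r)\kappa\ell^2\}$ lies between $0.9-1.1/4$ and $1.1$, and $|d|\le C_*c^4\ell^4$. For large $K$ we therefore have $|d|\le|c|q_*$. Since $\psi_j=-\dot g_j-cg_j$ and $g_j(1)=0$,
$$-2\int\psi_j'M_jg_j=2c\int\|M_jg_j\|^2-\|M_jg_j(0)\|^2.$$
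The expression in the statement thus equals $2cq-d$, which has the required form.

(c) The first claim holds because $g_1$ vanishes on $[1/2,1]$. The second follows from (11). Now take $I$ in family 1 and $I_2$ in family 2. For $s\le1/2$,
$$g_{I_2}(s)=c^2e^{-cs}\int\varphi_{I_2}(p)e^{cp}dp.$$
For $c\ne0$, changing the order of integration gives
$$\int_0^1e^{-cs}g_I(s)ds=\int\ddot\varphi_I(p)\frac{\sinh(cp)}c\,dp=c\int\varphi_I(p)\sinh(cp)\,dp\ge c^2\int p\,\varphi_I(p)\,dp.$$
Hence $\int g_{I_2}g_I\ge c^4e^{-M}\big(\int\varphi_{I_2}\big)\big(\int p\,\varphi_I(p)dp\big)$. For $c=0$ both sides are zero. ∎

**Proof of Proposition 1.** Take $K\ge3r+1$. By (10) and the definition of $\tilde\beta$,
$$s_{r+1}(H_1(\tilde\beta))\le s_{r+1}(H_1(\beta))\le\|U_1\|.$$
Apply Weyl's inequality $s_{j+k-1}(A+B)\le s_j(A)+s_k(B)$ to $(\tilde\beta-\beta)X_1=H_1(\beta)-H_1(\tilde\beta)$ and to $\Xi_1=X_1/T-\Phi_1\Gamma'$. This yields
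$$T|\tilde\beta-\beta|\,s_{3r+1}(\Xi_1)\le|\tilde\beta-\beta|\,s_{2r+1}(X_1)\le2\|U_1\|.$$
By Lemmas A.2 and A.3(a), $\|U_1\|=O_p(\sqrt n)$ and $n^{-1}s_K^2(\Xi_1)\ge0.9\kappa\ell^2/M-o_p(1)$. The latter bound also ensures that the minimizer exists with probability tending to one. No property of $F$ has been used. ∎

Assumption 3 enters through the next lemma. It shows that projecting out the global trends is unlikely to destroy the positivity in Lemma A.3(c). The convex hull estimate is a crude version of a result of Wendel (1962).

**Lemma A.4.** *Under Assumption 3, for $K\ge r$ and $j\le3$, both $\|\Phi_j\|$ and $1/s_r(\Phi_j)$ are $O_p(1)$. With probability at least $1-2^{r+1}(1-2^{-r})^K-o(1)$, there are unit vectors $z_1,z_2$ with nonnegative entries such that $z_1'\Phi_1=0$ and $z_2'\Phi_2=0$.*

*Proof.* The matrix $\Phi_j$ converges in distribution to the matrix whose rows are the transposes of $\int\ddot\varphi_IB_\eta=-\int\dot\varphi_I\,dB_\eta$. These are independent $N(0,\kappa l_j^2\Omega_\eta)$ vectors, which proves the first claim.

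Consider the event that each of the $2^r$ open orthants contains a row of $\Phi_j\Omega_\eta^{-1/2}$. Its limiting probability is at least $1-2^r(1-2^{-r})^K$. On this event no vector has a positive inner product with every row. By the separating hyperplane theorem, zero is a convex combination of the rows. Normalizing the weights gives $z_j$. ∎

From now on $M_j$ is the projection onto the orthogonal complement of the columns of $\Phi_j$. It has rank $K-r$ with probability tending to one.

**Lemma A.5.** *Under the conditions of Proposition 2, for $j\le3$,*
$$\|\hat M_jH_j(\beta)-M_jU_j\|_F=O_p(1),\qquad\|\hat M_jX_j/T-M_j\Xi_j\|_F=O_p(1).$$

*Proof.* Since $K$ is fixed, it suffices to bound spectral norms. Put $\tilde h=T(\tilde\beta-\beta)$ and write
$$\tilde H=H_j(\tilde\beta)=L+N,\qquad L=\Phi_j(T\Lambda-\tilde h\Gamma)',\qquad N=U_j-\tilde h\Xi_j.$$
By Assumption 1, Proposition 1, and Lemmas A.2 and A.4,
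$$\|N\|=O_p(\sqrt n),\qquad\theta:=2\|N\|/s_r(L)=O_p(T^{-1}).$$

Let $\hat P$ project onto the first $r$ right singular vectors of $\tilde H$, and let $P_L$ project onto the row space of $L$. The matrix $\hat M_j\tilde H=\tilde H(I-\hat P)$ has norm $s_{r+1}(\tilde H)\le\|N\|$. Hence $\|\hat M_jL\|$ and $\|L(I-\hat P)\|$ are at most $2\|N\|$. Since $\hat M_j$ and $M_j$ have equal rank, it follows that
$$\|\hat M_j-M_j\|=\|\hat M_j(I-M_j)\|\le\theta,\qquad\|(I-\hat P)P_L\|\le\theta.$$
From $\hat M_jL=\hat M_j\tilde H(I-\hat P)P_L-\hat M_jNP_L$ we obtain the sharper bound
$$\|\hat M_jL\|\le\theta\|N\|+\|NP_L\|.$$

The range of $P_L$ lies in the nonrandom column space of $(\Lambda,\Gamma)$, whose projection $P_0$ has trace at most $2r$. The columns of $U_j$ are independent and centered, so
$$E\|U_jP_0\|_F^2=\sum_i(P_0)_{ii}E\|U_{ji}\|^2=O(1).$$
The same holds for $\Xi_j$. Thus $\|\hat M_jL\|=O_p(\sqrt n/T+1)=O_p(1)$.

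Finally, $\hat M_j\Phi_j\Gamma'$, $(\hat M_j-M_j)U_j$ and $(\hat M_j-M_j)\Xi_j$ are all $O_p(\sqrt n/T)$. Both claims now follow from (10) and $H_j(\beta)=L+\tilde h\Phi_j\Gamma'+U_j$. ∎

**Proof of Proposition 2.** Note that $H_j(b)=H_j(\beta)-hX_j/T$. By Lemma A.5 and the Cauchy–Schwarz inequality, we may replace $\hat M_jH_j(\beta)$ by $M_jU_j$ and $\hat M_jX_j/T$ by $M_j\Xi_j$. This changes each coefficient of $V_S$ and $W$ by $O_p(n^{-1/2})$, whatever the set $S$. The coefficients are then linear functions of sample second moments, with bounded weights that depend on the $M_j$.

(a) Apply Lemma A.2, noting that $T^{-1}\le n^{-1/2}$. The leading term of $V_0$ is zero because ${\rm tr}\,M_2={\rm tr}\,M_3$. Lemma A.3(b) gives the formula for $V_1$, with $q_i$ the value of $\tilde q$ at $c_i$. The leading term of $V_2$ is
$$\frac1n\sum_{i\in S}\{\Omega_{\zeta i}\,q(c_i)+\sigma_i^2d(c_i)\}\ge\frac{|S|}n\,\frac{q_*}M-C_*\ell^4.\tag{13}$$
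This is at least $q_*/(3M)$ when $|S|\ge n/2$ and $K$ is large.

(b) Let $t_0=[T/2]$. Let $\mathcal G$ be the $\sigma$-field generated by $F$, the $\xi_{i0}$, and the $v_{it}$ with $t\le t_0$. The set $S$ is $\mathcal G$-measurable. A superscript $o$ denotes conditional expectation given $\mathcal G$.

Consider $T^{-1/2}\sum_{t>t_0}a_tu_{it}$ with bounded weights $a_t$, or the same sum with $\zeta_{it}$. Its conditional expectation has $L^2$ norm at most
$$CT^{-1/2}\sum_{t>t_0}\sum_{k\ge t-t_0}\|\Pi_{ik}\|=O(T^{-1/2}).$$
Combining this with (12) and Lemma A.3(a) gives, for $j=2,3$,
$$E\|U_{ji}^o\|^2=O(T^{-1}),\qquad E\|\Xi_{ji}^o\|^2\le C_*\ell^4+o(1).\tag{14}$$

Let each of $A_i$ and $B_i$ stand for $U_{ji}$ or $\Xi_{ji}$. The pairs $(A_i-A_i^o,\,B_i-B_i^o)$ are centered, independent of $\mathcal G$, and independent across $i$. Chebyshev's inequality, applied conditionally on $\mathcal G$, gives
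$$\frac1n\sum_{i\in S}A_iB_i'=\frac1n\sum_{i\in S}EA_iB_i'+\frac1n\sum_{i\in S}\big(A_i^oB_i^{o\prime}-EA_i^oB_i^{o\prime}\big)+O_p(n^{-1/2}).$$
If $A_i=U_{ji}$, the middle term is $O_p(T^{-1/2})=O_p(n^{-1/2})$ by (14). The expansions of $V_0$ and $V_1$ are therefore unchanged.

In $V_2$, the middle terms contribute in absolute value at most
$$\frac1n\sum_{i=1}^n\sum_{j=2,3}\big(\|\Xi_{ji}^o\|^2+E\|\Xi_{ji}^o\|^2\big)\le C_*\ell^4+o_p(1).$$
Here we used (14) and the fact that the $\Xi_{ji}^o$ are independent across $i$ with bounded fourth moments. By (13), for large $K$ we have $V_2\ge q_*/(4M)$ with probability tending to one.

(c) Lemmas A.2 and A.3(c) give $W_0=O_p(n^{-1/2})$ and $W_1=M_2\bar GM_1+O_p(n^{-1/2})$. Here $\bar G$ is the average over $i$ of $\Omega_{\zeta i}\int g_2g_1'+\sigma_i^2g_2(0)g_1(0)'$, so each of its entries is at least $\gamma_Km_4/M$. On the event in Lemma A.4, $M_jz_j=z_j$ and the entries of $z_j$ sum to at least one. Therefore
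$$\|M_2\bar GM_1\|\ge z_2'\bar Gz_1\ge\gamma_Km_4/M.\qquad∎$$

**Proof of Theorem 3.** Choose $K$ so that Proposition 2 applies and $2^{r+1}(1-2^{-r})^K\le\delta/2$. The objective function is $O_p(n^{-1/2})$ at $b=\beta$, and hence also at its minimizer. With $\hat h=T(\hat\beta_\pm-\beta)$, it follows that
$$|\hat h|\,|V_2\hat h+V_1|=O_p(n^{-1/2}),\qquad|\hat h|\,\|W_1\|=O_p(n^{-1/2}).$$
By the first relation, the smaller of $|\hat h|$ and $|\hat h+V_1/V_2|$ is $O_p(n^{-1/4})$. Since $n^{-1}\sum_i|c_i|\le m_4^{1/4}$, Proposition 2(a) yields
$$|\hat h|\le Cm_4^{1/4}+O_p(n^{-1/4}).$$
In particular $\hat h=O_p(1)$. On the event in Proposition 2(c), the second relation then gives $m_4|\hat h|=O_p(n^{-1/2})$. This proves the first inequality in (a). For the second, use the first term of the minimum when $m_4\le n^{-2/5}$ and the second term otherwise.

Over $\mathcal P_0$ we have $V_1=O_p(n^{-1/2})$ and $T(\hat\beta_0-\beta)=-V_1/(2V_2)$, which proves (b). ∎

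**Lemma A.6.** *Let $K$ be as in Proposition 1 and let $(n,T)\to\infty$ with $n\le T$. Over $\mathcal P_\pm$,*
$$\frac1n\sum_i|\hat\Omega_{u\zeta i}-\Omega_{u\zeta i}|=O_p(n^{-1/4}).$$

*Proof.* The intervals in family 4 have length $l=1/(2J)$, and $Tl\ge\sqrt n/4$. Each has $O(Tl)$ nonzero weights, with $|w_{It}|\le Cl^{-1/2}$ and $|w_{It}-w_{I,t-1}|\le Cl^{-3/2}/T$. Hence
$$T^{-1}\sum_tw_{It}w_{I,t+m}=1+O\big((1+|m|)/(Tl)\big).$$
Let $Z^0$ be the matrix of contrasts of $\zeta_{it}$, with columns $Z_i^0$. As in Lemma A.2,
$$E\,J^{-1}U_{4i}'Z_i^0=\Omega_{u\zeta i}+O(n^{-1/2}).$$

Stack the innovations of unit $i$ in $v_i$, and write $U_{4i}=G_uv_i$ and $Z_i^0=G_\zeta v_i$. These operators have $J$ rows. Their norms are bounded because the weights have disjoint supports and $\sum_k\|\Pi_{ik}\|\le M$. The variance of the quadratic form $J^{-1}U_{4i}'Z_i^0$ is therefore at most $CJ^{-2}\|G_u'G_\zeta\|_F^2\le C/J$. Thus the lemma holds with $J^{-1}U_{4i}'Z_i^0$ in place of $\hat\Omega_{u\zeta i}$.

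It remains to account for estimation. Since the columns of $U_4$ are independent and $E\|U_{4i}\|^4\le CJ^2$,
$$\|U_4\|^2\le\|EU_4U_4'\|+\|U_4U_4'-EU_4U_4'\|_F=O_p(n+J\sqrt n)=O_p(n).$$
The same bound holds for $Z^0$. Since $E\xi_{it}^2\le CT$, each contrast of $\xi_{it}/T$ or $\xi_{i,t-1}/T$ has second moment $O(l)$. The matrices of these contrasts thus have Frobenius norm $O_p(\sqrt n)$.

By (10) and Proposition 1, $H_4(\tilde\beta)=L+N$ with ${\rm rank}\,L\le r$ and $\|N-U_4\|_F=O_p(\sqrt n)$. The matrix $Z$ has a similar decomposition with $Z^0$ in place of $U_4$, because
$$\Delta x_{it}=\mu_i+\tau_i'\Delta F_t+\zeta_{it}+(e^{c_i/T}-1)\xi_{i,t-1}.$$
The residual from the best rank-$r$ approximation of $L+N$ differs from $N$ by a matrix of rank at most $2r$ and norm at most $2\|N\|$. Hence $\sum_i\|\hat u_i-U_{4i}\|^2$ and $\sum_i\|\hat z_i-Z_i^0\|^2$ are $O_p(n)$. As $\|U_4\|_F^2$ and $\|Z^0\|_F^2$ are $O_p(nJ)$, the Cauchy–Schwarz inequality gives
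$$\frac1{nJ}\sum_i|\hat u_i'\hat z_i-U_{4i}'Z_i^0|=O_p(J^{-1/2})=O_p(n^{-1/4}).\qquad∎$$

**Proof of Theorem 4.** The set $\hat S$ has at least $n/2$ elements. It depends only on the first half of the sample, as does $\tilde\beta$, so Proposition 2(b) applies. For $i\in\hat S$,
$$\hat s\,\Omega_{u\zeta i}\ge-|\hat\Omega_{u\zeta i}-\Omega_{u\zeta i}|.$$
Since $-M\le c_i\le0$, Lemma A.6 gives $(\hat sV_1)_+=O_p(n^{-1/4})$, where $z_+=\max(z,0)$. When $V_2>0$,
$$T(\hat\beta_--\beta)=\frac{-V_1-\hat s\,(V_1^2-4V_2V_0)_+^{1/2}}{2V_2}.$$
The square root differs from $|V_1|$ by at most $2(V_2|V_0|)^{1/2}$. Also $\big|V_1+\hat s|V_1|\big|=2(\hat sV_1)_+$. Therefore
$$T|\hat\beta_--\beta|\le\frac{(\hat sV_1)_+}{V_2}+\Big(\frac{|V_0|}{V_2}\Big)^{1/2}=O_p(n^{-1/4}).\qquad∎$$

**Proof of Proposition 3.** Let $0<c\le1/2$, $a=c/T$ and $\phi=e^{-a}$. In (3)–(4), let the first hypothesis have root one and $D_{it}=0$. Let the second have root $\phi$ and $D_{it}=\mu_i(1-\phi^t)/(1-\phi)$. Then $x_{it}=\mu_i+\phi x_{i,t-1}+\zeta_{it}$, and the term in parentheses in (5) is the constant $\mu_i/\phi$.

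Draw $\mu_i\sim N(0,\phi\omega)$, where $\omega/(1+T\omega)=1-\phi$. The vector with entries $x_{it}-\phi x_{i,t-1}$ then has precision matrix $\phi^{-1}\{I-(1-\phi)\iota\iota'\}$, where $\iota$ is a vector of ones. Put $\bar z=\sum_{t<T}z_t$. By (9), the precision matrix of $x_i$ has quadratic form
$$\sum_t(\Delta z_t)^2+k_a\sum_{t<T}z_t^2-(e^a-1)\{2(1-\phi)z_T\bar z+(1-\phi)^2\bar z^2\}.$$
As linear functions of $(\Delta z_t)$, $z_t$ and $\bar z$ have norms at most $T^{1/2}$ and $T^{3/2}$. In these coordinates the precision matrix is therefore $I+Q$ with $\|Q\|_F\le Cc^2$, for an absolute constant $C$. Under the first hypothesis it is $I$.

For small $c$, the equality in (8) gives a divergence per unit of at most $C^2c^4$. Take $c$ to be a small absolute multiple of $n^{-1/4}$. Since the slopes differ by at least $c/T$, the claim follows from (7). ∎
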